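# A Short Proof for the Explicit Fair Mechanism on Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private mechanism for releasing a count can minimize its error and still behave badly, for instance by favoring outputs far from the truth. Cormode, Kulkarni and Srivastava proposed seven structural properties to rule this out. Their main theorem is that one explicit mechanism has all seven, at the least cost possible under these constraints. We give a short, self-contained proof, for every group size and privacy level. It rests on one identity: on and below the diagonal, the entry in row $i$ and column $j$ is proportional to $\alpha^{\min(i-j,\lceil i/2\rceil)}$. Privacy, fairness and both kinds of monotonicity can be read from this expression together, which removes the need for a case analysis.

## I. Introduction

Releasing the number of people in a group who have some sensitive attribute is one of the basic tasks of differential privacy (DP) [1]. The standard solution adds geometric noise and clips the result to the feasible range [2]. When the group is small and the privacy requirement is strong, clipping moves most of the probability to the two extreme outputs.

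Cormode, Kulkarni and Srivastava [3] responded by placing constraints on the shape of a mechanism. They constructed an *explicit fair mechanism*, EM, and stated that it meets all of their constraints with the smallest possible probability of error [3, Theorem 4]. They leave the proof out of that paper, describing it as a long argument by cases.

The source of the cases is visible in the definition of EM. It has two branches, and both the choice of branch and the value taken depend on the input $j$ through $|i-j|$ and $\min(j,n-j)$. Privacy compares inputs $j$ and $j+1$. In that step either quantity can rise or fall, and the branch can change too. We rewrite the same mechanism so that $j$ appears only once, with two outcomes:

- **One check covers the constraints.** On each side of the diagonal, a row of EM decays geometrically until it reaches a floor that does not depend on the input. This gives privacy and both monotonicity properties at once.
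- **All group sizes are treated alike.** The normalizing constant in [3] is derived for even $n$. Our argument makes no distinction of parity, and gives the correct constant for odd $n$ as well.

**Outline.** Section II sets out the model and earlier work. Section III lists the constraints, proves the theorem, and compares EM with the unconstrained optimum. No proof below depends on a cited result.

## II. Preliminaries

### A. Model and Definitions

Fix a group size $n\ge1$ and a privacy parameter $\alpha\in[0,1]$. Write $[n]=\{0,\dots,n\}$, and take $0^0=1$.

**Definition 1 (Mechanism).** A *mechanism* is a nonnegative matrix $M=(M_{i,j})_{i,j\in[n]}$ whose columns sum to 1. The entry $M_{i,j}$ is the probability of reporting $i$ when the true count is $j$.

**Definition 2 (Privacy).** $M$ is *$\alpha$-DP* if $M_{i,j}\ge\alpha M_{i,j'}$ for all $i$ whenever $|j-j'|=1$.

**Definition 3 (Cost).** The cost of $M$ is
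$$\mathbb L_0(M)=\frac{n+1-\operatorname{trace}M}{n}.$$
This is the probability of a wrong answer on a uniformly random input, scaled so that uniform guessing costs 1.

### B. Prior Work and Existing Mechanisms

**The geometric mechanism.** Ghosh, Roughgarden and Sundararajan [2] introduced the truncated geometric mechanism, GM, and showed that post-processing it is optimal for a broad class of losses. For $0<\alpha<1$ its entries are $g_i\alpha^{|i-j|}$, where $g_0=g_n=\frac1{1+\alpha}$ and $g_i=\frac{1-\alpha}{1+\alpha}$ otherwise. We use it only for comparison.

**The explicit fair mechanism.** The closest work is [3], which is the source of the properties, the mechanism and the theorem. Two ideas in our proof also come from there. One is to bound the diagonal using the middle column, which we do for all $n$ in Lemma 1. The other is the design aim behind EM: all columns should hold the same terms, and exponents adjacent in a row should differ by at most one. Our contribution is Lemma 2 and the verification that follows from it.

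There is also a journal version [4]. As we recall it, that version checks the properties by cases from the two-branch definition. We did not have its text, so we make no line-by-line comparison with it.

**The cyclic mechanism.** Rassouli and Varasteh [5] determine the least worst-case probability of error under $(\epsilon,\delta)$-DP. For $\delta=0$ their result contains the bound of Lemma 1 for both parities of $n$. They attain it with entries proportional to $\alpha^{\min(|i-j|,\,n+1-|i-j|)}$. That mechanism is fair, but it does not give the theorem considered here, because it is not monotone. For $n\ge3$ and $0<\alpha<1$, it reports $n$ more often than 2 on input 0.

## III. Constrained Mechanism Design

### A. Structural Constraints

The seven properties of [3] are the following, each required for all $i,j\in[n]$.

- **Row Monotone (RM):** the entries of row $i$ do not increase as we move away from the diagonal in either direction.
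- **Column Monotone (CM):** the same holds for column $j$.
- **Row Honesty (RH):** $M_{i,i}\ge M_{i,j}$.
- **Column Honesty (CH):** $M_{j,j}\ge M_{i,j}$.
- **Weak Honesty (WH):** $M_{i,i}\ge\frac1{n+1}$.
- **Fairness (F):** $M_{i,i}=M_{j,j}$.
- **Symmetry (S):** $M_{i,j}=M_{n-i,n-j}$.

Clearly RM implies RH, and CM implies CH. Also CH implies WH, since the largest of $n+1$ numbers summing to 1 is at least $\frac1{n+1}$. So it suffices to establish RM, CM, F and S.

### B. Explicit Fair Mechanism

Both the bound and the construction use the sequence $0,1,1,2,2,\dots$ of exponents. Set
$$y=\Big(\sum_{i=0}^n\alpha^{\lceil i/2\rceil}\Big)^{-1}.\tag{1}$$

**Lemma 1.** *Every $\alpha$-DP mechanism $M$ has $\min_i M_{i,i}\le y$.*

*Proof.* Let $z=\min_iM_{i,i}$ and $c=\lfloor n/2\rfloor$. Applying DP repeatedly along row $i$ gives $M_{i,c}\ge z\alpha^{|i-c|}$. Listing $[n]$ as $c,c+1,c-1,c+2,\dots$, the distances $|i-c|$ are $0,1,1,2,\dots$. Summing column $c$ therefore gives $1\ge z/y$. ∎

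**Definition 4 (EM [3]).** Put $d=|i-j|$ and $m=\min(j,n-j)$. Then $\mathsf{EM}_{i,j}=y\,\alpha^{e(i,j)}$, where
$$e(i,j)=\begin{cases}d&\text{if } d<m,\\[2pt] \lceil (d+m)/2\rceil&\text{otherwise.}\end{cases}\tag{2}$$

For even $n$ and $\alpha<1$, (1) equals the constant $\frac{1-\alpha}{1+\alpha-2\alpha^{n/2+1}}$ given in [3]. For odd $n$, that expression must be replaced by (1) for the columns to sum to 1.

Figure 1 shows an example. Going left from the diagonal, the exponents in row $i$ climb by one at each step until they reach $\lceil i/2\rceil$, and then stay there. The next lemma shows that this always happens.

$$\begin{pmatrix}
\mathbf0&1&2&3&4&4&4&4\\
1&\mathbf0&1&2&3&3&3&3\\
1&1&\mathbf0&1&2&3&3&3\\
2&2&1&\mathbf0&1&2&2&2\\
2&2&2&1&\mathbf0&1&2&2\\
3&3&3&2&1&\mathbf0&1&1\\
3&3&3&3&2&1&\mathbf0&1\\
4&4&4&4&3&2&1&\mathbf0
\end{pmatrix}$$

*Fig. 1: The exponents $e(i,j)$ for $n=7$ (compare [3, Fig. 4]).*

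**Lemma 2.** *If $i\ge j$, then*
$$e(i,j)=\min\big(i-j,\ \lceil i/2\rceil\big).\tag{3}$$

*Proof.* The number $\lceil(d+m)/2\rceil$ lies between the integers $d$ and $m$, so (2) always selects the smaller of its two options. Expanding $m$,
$$e(i,j)=\min\Big(d,\ \Big\lceil\frac{d+j}2\Big\rceil,\ \Big\lceil\frac{d+n-j}2\Big\rceil\Big).$$
With $d=i-j$, the second term is $\lceil i/2\rceil$. The third is at least $d$, because $n-j\ge d$, and can be dropped. ∎

**Theorem 1** ([3, Theorem 4])**.** *For all $n\ge1$ and $\alpha\in[0,1]$, EM is an $\alpha$-DP mechanism with all seven properties. Its cost $\frac{n+1}n(1-y)$ is the least of any fair $\alpha$-DP mechanism. Hence EM is optimal under $\mathbb L_0$ for every set of the properties that includes F, and in particular for the set of all seven.*

*Proof.* The reflection $(i,j)\mapsto(n-i,n-j)$ leaves $d$ and $m$ unchanged, which gives S.

*(i) Privacy and shape.* Each of DP, RM and CM is a set of inequalities between adjacent entries, and each set is preserved by the reflection. Adjacent entries cannot lie strictly on opposite sides of the diagonal, so we may assume that (3) applies to both. The expression $\min(i-j,\lceil i/2\rceil)$

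- falls by 0 or 1 when $j$ increases by one, which gives DP and RM;
- does not fall when $i$ increases, which gives CM;
- is zero when $i=j$, which gives F, with diagonal entry $y$.

*(ii) Column sums.* By S we may take $j\le n/2$, so that $m=j$. In rows $i>2j$ we have $i-j\ge\lceil i/2\rceil$, so (3) gives the exponent $\lceil i/2\rceil$. In rows $i\le2j$ we have $d\le m$, so (2) gives the exponents $j,\dots,1,0,1,\dots,j$. These are the numbers $\lceil i/2\rceil$ for $0\le i\le2j$ in another order. By (1), the column sums to 1.

*(iii) Optimality.* By Lemma 1, a fair $\alpha$-DP mechanism has trace at most $(n+1)y$, which is the trace of EM. ∎

### C. Comparing Mechanisms

The proof of the main theorem is now complete. To measure the price of the constraints, we compare with the unconstrained optimum.

**Theorem 2** ([3, Theorem 3])**.** *For $0<\alpha<1$, GM is the unique $\alpha$-DP mechanism of least $\mathbb L_0$ cost. That cost is $\frac{2\alpha}{1+\alpha}$.*

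This is also stated without proof in [3], so we include one in the Appendix. Extending the sum in (1) to infinity shows that $y\ge\frac{1-\alpha}{1+\alpha}$, and therefore
$$\mathbb L_0(\mathsf{GM})\le\mathbb L_0(\mathsf{EM})\le\Big(1+\frac1n\Big)\mathbb L_0(\mathsf{GM}).$$
Since EM has all seven properties, no selection of them raises the optimal cost by more than a factor of $1+\frac1n$.

## IV. Concluding Remarks

Formula (2) describes EM one column at a time, whereas privacy is a condition on rows. Once the rows are written out as in (3), the constraints can be checked by inspection.

The same identity handles a further property suggested at the end of [3], namely that neighboring *outputs* should also have probabilities within a bounded ratio. The right side of (3) changes by at most one when $i$ increases by one. So, as in step (i), $\mathsf{EM}_{i,j}\ge\alpha\,\mathsf{EM}_{i',j}$ whenever $|i-i'|=1$. This eighth property can thus be added to Theorem 1 at no cost.

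## Appendix

The argument below is in essence the one for the "tight-constraints" mechanisms of ElSalamouny, Chatzikokolakis and Palamidessi [6], and we claim no novelty for it.

*Proof of Theorem 2.* Column $j$ of GM is the distribution of $j+X$ clipped to $[n]$, where $\Pr[X=k]=\frac{1-\alpha}{1+\alpha}\alpha^{|k|}$ for $k\in\mathbb Z$. So GM is a mechanism, and the form of its entries shows that it is $\alpha$-DP. Its column sums say that $Ag=\mathbf 1$, where $A_{i,j}=\alpha^{|i-j|}$.

Any $\alpha$-DP mechanism $M$ has $M_{i,j}\ge M_{i,i}\alpha^{|i-j|}$, so
$$\operatorname{trace}M=\sum_{i,j}M_{i,i}\,\alpha^{|i-j|}g_j\le\sum_{i,j}M_{i,j}\,g_j=\sum_jg_j=\operatorname{trace}\mathsf{GM}.$$
The last quantity is $1+n\frac{1-\alpha}{1+\alpha}$, which gives the stated cost.

Every $g_j$ is positive, so equality forces $M_{i,j}=M_{i,i}\alpha^{|i-j|}$ for all $i,j$. The diagonal $x$ of $M$ then satisfies $Ax=\mathbf1=Ag$. For $i=0,\dots,n-1$ in turn, subtract $\alpha$ times row $i+1$ of $A$ from row $i$. The result is lower triangular, with diagonal $1-\alpha^2,\dots,1-\alpha^2,1$. Hence $A$ is invertible, $x=g$, and $M=\mathsf{GM}$. ∎
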